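# THE PRICE OF AN UNKNOWN GENETIC MODEL: MAXIMIN ASSOCIATION TESTS FOR GAUSSIAN TRAITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An association test has to be chosen before the genetic model is known. We determine what this costs in the Gaussian linear model with known variance. For any closed class of effect patterns, in any dimension, the smallest noncentrality that guarantees a fixed power at level $\alpha$ exceeds the one needed for a known pattern by twice the Shannon capacity of the class at that noncentrality. The relative error is $O((\log 1/\alpha)^{-1/2})$ as $\alpha\to0$, uniformly over classes and dimensions. The main tool is a nonasymptotic bound on the whole maximin power curve. For a single SNP with unknown partial dominance and $\alpha\to0$, we give a closed-form optimal test, the deficiency of the best distance covariance test, and the attainable trade-off with power under the additive model. For effects tending to zero we prove an exact result. Without covariates, at every level and for any number of ordered categories, the unique locally maximin test against increasing or decreasing means is a distance covariance test with frequency-dependent scores.

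**Keywords**: Genome-wide association studies; Partially dominant models; Maximin tests; Distance covariance; Bayes factors; Channel capacity.

## 1. INTRODUCTION

Genome-wide association studies (GWAS) relate a trait to a very large number of single-nucleotide polymorphisms (SNPs). Two features shape the statistical problem. The significance level is extremely small, usually $\alpha=5\times10^{-8}$, and the form of the effect is unknown. The mean of the heterozygotes may lie anywhere between the two homozygous means. In a gene, one does not even know which SNP carries the effect.

Edelmann, Castro-Prado and Goeman (2025) approach unknown dominance through generalized distance covariance. They construct tests indexed by $b\in[0,4]$ and show that each is locally most powerful for some distribution of genetic models. The choice of $b$ is left provisional, and ordinal predictors and groups of SNPs are named as future work. Their simulations also show that the ranking of the tests changes at the genome-wide level, which they tentatively attribute to effects that are no longer local. Behind these issues lies one question: which test is best when the model is unknown, and how many additional observations does it need?

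We answer this question for small $\alpha$, Gaussian errors with known variance, and an arbitrary class of models. Let $\lambda_0$ be the noncentrality that gives power $\beta$ when the model is known. Let $\lambda^*$ be the smallest noncentrality at which some test has power $\beta$ throughout the class. We prove
$$
\lambda^*-\lambda_0=2C\,\{1+O(\lambda_0^{-1/2})\}.
$$
Here $C$ is the capacity of the Gaussian channel whose inputs are the candidate effects with noncentrality $\lambda^*$, and the implied constant depends on $\beta$ alone. No smoothness, convexity or bound on the dimension is needed. The formula therefore covers dominance, ordinal and multiallelic predictors, and groups of SNPs in any linkage disequilibrium (LD).

We also locate distance covariance within the class of all tests. For a single SNP in Hardy–Weinberg proportions and $\alpha\to0$, no distance obtains even a sixth of the saving over ANOVA that partial dominance makes possible. In the local limit, by contrast, a distance covariance test is exactly maximin against monotone alternatives, for any number of ordered categories.

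Earlier work on unknown models includes the maximin linear contrasts of Abelson and Tukey (1963) and Gastwirth (1966), the maximum of trend tests (Freidlin et al., 2002), and the cumulative chi-squared statistic (Takeuchi and Hirotsu, 1982). Van Zwet and Oosterhoff (1967) studied most stringent tests in a quadrant. Wei, Wainwright and Guntuboyina (2019) obtained testing radii for convex cones up to constant factors at fixed error probabilities. Han, Sen and Shen (2022) derived the power of the likelihood ratio test in high dimension.

Closest to our main theorem are expansions for vanishing levels. Kallenberg (1981) and Clarke and Barron (1990) found logarithmic penalties in smooth families of fixed dimension, and Huang and Moulin (2014) treated a fixed finite set of alternatives. The prior that we use is the one behind the growth-optimal e-value of Grünwald, de Heide and Koolen (2024), whose criterion is expected log evidence. To our knowledge, it has not been shown before that this prior determines the maximin power to the accuracy above, uniformly over alternatives and dimensions.

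Section 2 introduces the model and the required notions from information theory. Section 3 contains the general theorems, and Section 4 treats a single SNP. Section 5 gives the exact local result. Section 6 deals with practical matters and Section 7 with limitations. All proofs are in Appendix A.

## 2. BACKGROUND

### 2.1. Classes of association models

Consider the fixed-design model
$$
Y=\mathbf Z\gamma+f+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),
$$
where $\mathbf Z$ contains an intercept and any nuisance covariates, and $f$ is the genetic effect. Let $E\cong\mathbb R^d$ be the span of the candidate effects after $\mathbf Z$ has been projected out. Let $W$ and $\theta$ be the projections of $Y/\sigma$ and $f/\sigma$ on $E$. Unless stated otherwise, $\sigma$ is known. We then test $\theta=0$ from
$$
W\sim P_\theta=N(\theta,I_d).
$$
This reduction does not change the maximin power, because $W$ is sufficient in the submodel where the mean of $Y$ lies in $E$. The noncentrality $\lambda=\|\theta\|^2$ is $n$ times the ratio of explained to residual variance. At a fixed effect size it measures sample size.

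A *model class* is a nonempty closed set $U$ of unit vectors in $E$. For a SNP with genotype means $\mu_0,\mu_1,\mu_2$, the natural class consists of the models with heterozygous effect $h=(\mu_1-\mu_0)/(\mu_2-\mu_0)\in[0,1]$. It is a pair of opposite arcs of the unit circle, each running from the dominant to the recessive model. Without covariates, and with genotype frequencies $p_0,p_1,p_2>0$, each arc has length $\omega$ given by
$$
\cos^2\omega=\frac{p_0p_2}{(1-p_0)(1-p_2)}.
$$
In Hardy–Weinberg proportions, $0<\cos\omega\le1/3$. For a gene with one causal SNP, $U$ is the union of the arcs of all its SNPs.

For a compact set $\Theta\subset E$, the maximin power is
$$
\beta^*(\alpha,\Theta)=\sup_{\varphi:\ \mathbb E_0\varphi\le\alpha}\ \min_{\theta\in\Theta}\mathbb E_\theta\varphi .
$$
Given a target power $\beta\in(\alpha,1)$, define
$$
\lambda^*=\inf\{\lambda:\beta^*(\alpha,\sqrt\lambda\,U)\ge\beta\},\qquad
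\lambda(\varphi)=\inf\{\lambda:\min_{u\in U}\mathbb E_{\sqrt\lambda u}\varphi\ge\beta\}.
$$
Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\ell=\log(1/\alpha)$. If $U$ is a single point, then $\lambda^*$ equals
$$
\lambda_0=\{z_\alpha+\Phi^{-1}(\beta)\}^2=2\ell+O(\sqrt\ell).
$$
In general $\lambda^*\ge\lambda_0$, and we call $\lambda^*-\lambda_0$ the *price* of the class.

### 2.2. Generalized distance covariance

Following Edelmann et al. (2025), take the distance $\frac12|y-y'|^2$ on the response and a premetric of negative type on the genotypes. The squared empirical distance covariance $\widehat{\mathcal V}^2$ is then a multiple of $W^tAW$ for a positive semidefinite matrix $A$. For a single SNP, every such $A$ arises from some premetric. Their family $d_b$ has $d_b(0,1)=d_b(1,2)=1$ and $d_b(0,2)=b$, with $b=4$ giving the additive test. The choice $A=I$ gives ANOVA.

### 2.3. Bayes factors and capacity

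For a prior $G$ on $\Theta$, let $P_G=\int P_\theta\,dG(\theta)$ and
$$
L_G(y)=\log\frac{dP_G}{dP_0}(y)=\log\int e^{\langle\theta,y\rangle-\|\theta\|^2/2}\,dG(\theta).
$$
The *Bayes factor test* $\varphi_G$ rejects when $L_G(W)$ exceeds its upper $\alpha$-quantile under $P_0$. If $0\notin\Theta$, then $L_G$ is analytic and nonconstant, so the size is exactly $\alpha$.

With KL denoting Kullback–Leibler divergence, put
$$
D_G(\theta)=\mathrm{KL}(P_\theta\|P_G)=\tfrac12\|\theta\|^2-\mathbb E_\theta L_G,\qquad I(G)=\int D_G\,dG .
$$
Thus $I(G)$ is the mutual information between $\theta\sim G$ and $W$, and
$$
\mathrm{KL}(P_G\|P_0)=\tfrac12\int\|\theta\|^2dG-I(G).\tag{2.1}
$$
The *capacity* of $\Theta$ is $C(\Theta)=\sup_GI(G)$. It is at most $\log M$ for $M$ points, and approaches $\log M$ when they are far apart.

We use two standard facts. First, for every distribution $Q$,
$$
I(G)\le\int\mathrm{KL}(P_\theta\|Q)\,dG(\theta).\tag{2.2}
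$$
Second, let $\mathrm{mmse}(s)$ be the minimal mean squared error for estimating a bounded random vector $\theta$ from $\sqrt s\,\theta+\xi$, where $\xi\sim N(0,I)$ is independent of $\theta$. This function is nonincreasing, and by Guo, Shamai and Verdú (2005),
$$
I(\theta;\sqrt\lambda\,\theta+\xi)=\tfrac12\int_0^\lambda \mathrm{mmse}(s)\,ds.\tag{2.3}
$$
In particular, $C(\sqrt\lambda\,U)$ is nondecreasing in $\lambda$, and $C(\sqrt\lambda\,U)/\lambda$ is nonincreasing.

## 3. MAXIMIN POWER FOR AN ARBITRARY CLASS OF MODELS

### 3.1. Reduction to a single alternative

Our first theorem compares a composite alternative with a single alternative at a suitable distance $r$.

**Theorem 3.1.** *Let $\Theta\subset\mathbb R^d\setminus\{0\}$ be nonempty and compact, and let $G^*$ minimize $\mathrm{KL}(P_G\|P_0)$ over priors on $\Theta$. Put*
$$
r^2=2\,\mathrm{KL}(P_{G^*}\|P_0),\qquad \Delta=\tfrac12\Big(\max_{\theta\in\Theta}\|\theta\|^2-r^2\Big).
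$$
*Then, for every $\alpha\in(0,1)$,*
$$
\Phi(r-z_\alpha)-\frac{60\Delta}{r^2}\ \le\ \min_{\theta\in\Theta}\mathbb E_\theta\varphi_{G^*}\ \le\ \beta^*(\alpha,\Theta)\ \le\ \Phi(r-z_\alpha)+\frac{20\Delta}{r^2}.
$$
*If $\Theta=\sqrt\lambda\,U$, then $G^*$ achieves the capacity $C$ of $\Theta$, and $\Delta=C$ and $r^2=\lambda-2C$.*

Suppose that $C$ is small compared with $\lambda$. At intermediate power, replacing $\sqrt\lambda$ by $r$ lowers the power by an amount of order $C/\sqrt\lambda$. The error in the theorem has the smaller order $C/\lambda$, so the theorem identifies the loss itself. One statistic, $L_{G^*}$, serves at all levels.

The order of the error cannot be improved in general. For $\Theta=\{\pm\rho\}$ and $z_\alpha=\rho-1$, the two-sided $z$-test is maximin. As $\rho\to\infty$, its power differs from $\Phi(r-z_\alpha)$ by $(1+o(1))\,\Phi'(1)\log 2/\rho^2$.

### 3.2. The price is twice the capacity

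In terms of sample size, no restriction on $C$ is needed.

**Theorem 3.2.** *For every $\beta\in(0,1)$ there are constants $\alpha_\beta,c_\beta>0$ with the following property. For every $\alpha\le\alpha_\beta$, every $d$ and every model class $U\subset\mathbb R^d$,*
$$
|\lambda^*-\lambda_0-2C|\le c_\beta\,\frac{C}{\sqrt{\lambda_0}},\qquad\text{where } C=C(\sqrt{\lambda^*}\,U).
$$
*If $\alpha\to0$, with $d$ and $U$ allowed to vary, and $C_0=C(\sqrt{\lambda_0}\,U)=o(\lambda_0)$, then $\lambda^*-\lambda_0=(2+o(1))\,C_0$.*

Since $d\lambda_0/d\ell\to2$, the price is asymptotically that of a Bonferroni correction for $e^C$ one-sided tests. An "effective number of tests" is commonly computed from the eigenvalues of an LD matrix (Nyholt, 2004). As far as the best attainable power is concerned, the right number is $e^C$.

The smallest p-value over a class need not attain this price, even when it is calibrated exactly. Let $f,f_0,\dots,f_m$ be orthonormal. Let $U$ consist of $f_0$ and the vectors $(1-1/\lambda_0)^{1/2}f+\lambda_0^{-1/2}f_j$ for $1\le j\le m$. This describes one isolated SNP and $m$ SNPs in strong LD. By (2.2), $C_0\le\log2+\frac12$, so for small $\alpha$ the price is below $3$ for all $m$. The critical value of $\max_{u\in U}\langle u,W\rangle$, however, tends to infinity with $m$. So does the noncentrality that this test needs at the isolated SNP.

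### 3.3. Random genetic models

Edelmann et al. (2025) interpret their tests through distributions of $h$. The next result gives the power, at each individual model, of the test that is most powerful for a given distribution.

**Proposition 3.3.** *Let $G$ be a prior on $\Theta=\sqrt\lambda\,U$ with $D_G\le\Delta$ on $\Theta$. For all $\alpha\in(0,1)$ and $\theta\in\Theta$,*
$$
\mathbb E_\theta\varphi_G=\Phi\Big(\sqrt\lambda-z_\alpha-\frac{D_G(\theta)}{\sqrt\lambda}\Big)+O\Big(\frac{\Delta+\Delta^2}{\lambda}\Big),
$$
*with an absolute implied constant.*

Thus, if $\lambda\to\infty$ and $\Delta=o(\lambda^{1/4})$, a prior costs $2D_G(\theta)+o(1)$ units of noncentrality at $\theta$. If the models really follow $G$, the average cost is $2I(G)+o(1)$.

## 4. A SINGLE SNP AT SMALL SIGNIFICANCE LEVELS

Let $B(\alpha,\lambda)$ be the power of ANOVA, and let $\lambda_A$ solve $B(\alpha,\lambda_A)=\beta$. We start with a bound that holds without approximation in every dimension.

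**Proposition 4.1.** *If $U$ occupies a fraction $\tau>\alpha$ of the unit sphere, then $\beta^*(\alpha,\sqrt\lambda\,U)\le B(\alpha/\tau,\lambda)$ for all $\lambda>0$.*

In the rest of this section, $d=2$ and $U$ is the class $h\in[0,1]$, so that $\tau=\omega/\pi$. Put $\delta=\ell^{-1/4}$. The *sector test* rejects when the direction of $W$ is within angle $\delta$ of $U$ and the ANOVA p-value is at most
$$
\alpha'=\frac{\pi\alpha}{\omega+2\delta}.
$$
Under the null hypothesis, the direction of $W$ is uniform and independent of its length. The size is therefore exactly $\alpha$ whenever $\pi\alpha\le\omega+2\delta\le\pi$.

**Theorem 4.2.** *Fix $\omega\in(0,\pi/2]$ and $\beta\in(0,1)$, and let $\alpha\to0$.*

*(a) The sector test needs noncentrality $\lambda^*+o(1)$, and*
$$
\lambda^*=\lambda_A-2\log\frac\pi\omega+o(1)=\lambda_0+\log\frac{2\omega^2\lambda_0}{\pi e}+o(1).
$$

*(b) The infimum of $\lambda(\varphi)$ over all generalized distance covariance tests, with the distance allowed to depend on $\alpha$, is $\lambda_A-2\kappa(\omega)+o(1)$. Here*
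$$
\kappa(\omega)=\max_{k\ge0}\{k\cos\omega-\log I_0(k)\},
$$
*and $I_0$ is the modified Bessel function.*

*(c) For a fixed distance whose matrix $A\ne0$ has largest eigenvalue $a$,*
$$
\lambda(\varphi)/\lambda^*\to a\big/\min_{u\in U}u^tAu .
$$
*This limit, which may be infinite, exceeds one unless the test is ANOVA.*

In Hardy–Weinberg proportions, $\kappa(\omega)<0.115$ while $\log(\pi/\omega)>0.69$. This gives the factor of one sixth stated in the introduction.

Part (c) is a standard Bahadur efficiency calculation, included for comparison. At allele frequency $\frac12$, the limits for $b=4,3,2$ are $3/2$, $18/13$ and $6/5$. This accounts for the observation of Edelmann et al. (2025) that ANOVA overtakes these tests near $h=0$ and $h=1$ at the genome-wide level.

Their preference for $b=3$ rests on the wish to lose little against the additive test. The next theorem describes exactly which compromises are asymptotically possible. Let $u_0\in U$ be the additive direction, and put $\lambda_{\rm add}=\{z_{\alpha/2}+\Phi^{-1}(\beta)\}^2$.

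**Theorem 4.3.** *In the setting of Theorem 4.2, fix $x,y>0$. There are level-$\alpha$ tests with power at least $\beta$ both at $\pm\sqrt{\lambda_{\rm add}+x+o(1)}\,u_0$ and on $\sqrt{\lambda^*+y+o(1)}\,U$ if and only if*
$$
e^{-x/2}+e^{-y/2}\le1 .
$$
*In that case it suffices to reject when either the additive test rejects at level $\alpha e^{-x/2}$ or the sector test rejects at level $\alpha e^{-y/2}$.*

## 5. THE LOCALLY MAXIMIN TEST FOR AN ORDINAL PREDICTOR

We now fix $\alpha$ and let the effect tend to zero. Suppose that there are no covariates and that the predictor $X$ takes each of the ordered values $0,\dots,d$, where $d\ge2$. Let $U$ be the class of all nondecreasing and all nonincreasing mean patterns. A level-$\alpha$ test is *locally maximin* if it maximizes
$$
\liminf_{\lambda\downarrow0}\ \lambda^{-1}\Big(\min_{u\in U}\mathbb E_{\sqrt\lambda u}\varphi-\alpha\Big).
$$

For $j=1,\dots,d$, let $F_j$ be the fraction of observations with $X<j$. Let $e_j\in E$ be the indicator of $\{X\ge j\}$, centered and scaled to length one. We call $\pm e_j$ the *threshold models*. For a SNP they are the dominant and recessive models. A probability vector $w=(w_1,\dots,w_d)$ defines scores and a distance by
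$$
s_w(x)=\sum_{j\le x}\frac{w_j}{F_j(1-F_j)},\qquad d_w(x,x')=|s_w(x)-s_w(x')| .
$$
The corresponding $\widehat{\mathcal V}^2$ is a multiple of $Q_w=\sum_jw_j\langle e_j,W\rangle^2$.

In this section we also allow $\sigma$ to be unknown. In that case we consider tests invariant under $Y\mapsto aY+b$ with $a\neq0$, and we replace $\sigma$ in the definition of $W$ by the sample standard deviation of $Y$.

**Theorem 5.1.** *Let $\alpha\in(0,1)$. Let $\sigma$ be known, or let $\sigma$ be unknown and $n\ge3d$. Denote by $\varphi_w$ the size-$\alpha$ test that rejects for large $Q_w$.*

*(a) For every $w$, the slope of the power of $\varphi_w$ at $\lambda=0$ is minimized over $U$ at a threshold model.*

*(b) Let $w^*$ minimize the convex function $w\mapsto\mathbb E_0[\varphi_wQ_w]$. Then $\varphi_{w^*}$ is locally maximin, and it is the only such test up to null sets.*

*(c) For a SNP one can take $w^*=(\frac12,\frac12)$ at every level. Up to a factor, the optimal distance is*
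$$
d(0,1)=\frac1{p_0(1-p_0)},\qquad d(1,2)=\frac1{p_2(1-p_2)},\qquad d(0,2)=d(0,1)+d(1,2).
$$

The statistic in (c) is the sum of the squared dominant and recessive statistics, that is, the cumulative chi-squared statistic for three groups. Its distance is proportional to some $d_b$ only if $p_0=p_2$, and then $b=2$.

The two regimes lead to different tests because their least favourable priors differ. For weak effects, a least favourable prior uses only threshold models. At small levels and fixed power, the data resolve the direction of the effect, and the bound in Proposition 4.1 comes from a prior spread over all of $U$.

## 6. PRACTICAL ASPECTS

### 6.1. Unknown variance

The sector test needs only the usual $F$-test and the direction of the fitted genetic effect. Let $\nu\ge1$ be the residual degrees of freedom after fitting genotype and covariates.

**Proposition 6.1.** *Compute the sector test with the p-value of the $F_{2,\nu}$-test. If $\pi\alpha\le\omega+2\delta\le\pi$, its size is exactly $\alpha$ for all $\gamma$ and $\sigma$. In the setting of Theorem 4.2, it still needs only $\lambda^*+o(1)$, provided that $\nu/\ell^2\to\infty$.*

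### 6.2. The genome-wide level

The following approximate values are for $\alpha=5\times10^{-8}$, $\beta=0.8$, known variance, and Hardy–Weinberg proportions with allele frequency $\frac12$. They are illustrations and are not used in any proof.

| Test | Models covered | Noncentrality |
|---|---|---|
| Additive test | $h=\frac12$ | 39.6 |
| Lower bound for all tests (Proposition 4.1) | $h\in[0,1]$ | 40.9 |
| Sector test | $h\in[0,1]$ | 42.3 |
| ANOVA | all | 43.0 |
| Additive test | $h\in[0,1]$ | 59.4 |

The constants in Theorem 3.1 are too large to give a useful guarantee at this level. The formula itself can be checked in two classes whose maximin test is known. For an unknown sign, the price is about $1.55$ and $2C\approx1.39$. For the full circle, the price is about $5.0$ and $2C\approx4.6$.

## 7. DISCUSSION

At small significance levels, the cost of an unknown genetic model is governed by one number, the capacity of the model class. When this capacity is small relative to the noncentrality, the Bayes factor with the capacity-achieving prior is maximin up to a lower-order error. Distance covariance solves a different problem exactly, that of locally maximin testing for monotone association.

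All results assume Gaussian errors. Sections 3 and 4 assume a known variance, which is relaxed only in Theorem 5.1 and Proposition 6.1. For a general class, the capacity is the value of a convex program and has no closed form. The same holds for the weights in Theorem 5.1 with more than three categories. Sharper constants, and analogues for binary and survival endpoints, remain open.

## APPENDIX A. PROOFS

Let $b_G(\alpha)$ be the largest power of a level-$\alpha$ test against $P_G$. For any test $\varphi$ and any $c$,
$$
\mathbb E_G\varphi-e^c\,\mathbb E_0\varphi=\mathbb E_G[\varphi(1-e^{c-L_G})].
$$
The right side is maximized by $\varphi=1\{L_G>c\}$. Hence
$$
b_G(\alpha)=\mathbb E_G\varphi_G=\min_{c\in\mathbb R}\big\{e^c\alpha+\mathbb E_G(1-e^{c-L_G})_+\big\}.\tag{A.1}
$$
The function $x\mapsto(1-e^{c-x})_+$ increases from $0$ to $1$. For a point mass at distance $r$ from the origin, the log likelihood ratio has law $N(r^2/2,r^2)$ under the alternative, and the power is $\Phi(r-z_\alpha)$. Writing $d_K$ for Kolmogorov distance, (A.1) therefore gives, for every $r>0$,
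$$
\sup_\alpha|b_G(\alpha)-\Phi(r-z_\alpha)|\le d_K\big(\text{law of }L_G\text{ under }P_G,\ N(r^2/2,r^2)\big).\tag{A.2}
$$

The main step is a normal approximation for the log Bayes factor.

**Lemma A.1.** *Let $G$ be a prior on a compact set $\Theta$. Suppose that $D_G(\theta)\le\Delta$ and $R^2-2\Delta\le\|\theta\|^2\le R^2$ for all $\theta\in\Theta$. Let $s>0$ satisfy $R^2-2\Delta\le s^2\le R^2$. Then, for every $\theta\in\Theta$, we have $\operatorname{Var}_\theta L_G\le R^2$ and*
$$
\sup_c\Big|P_\theta(L_G>c)-\Phi\Big(\frac{\mathbb E_\theta L_G-c}{s}\Big)\Big|\le\frac{20\Delta}{s^2}.
$$

**Proof.** *Step 1: the posterior is close to the truth.* Fix $\theta$ and write $W=\theta+\xi$. Given $W$, draw $\theta'$ from the posterior $G(\cdot\mid W)$. Put
$$
v=\theta'-\theta,\qquad x=\mathbb E\|v\|^2,\qquad J=\mathbb E\,\mathrm{KL}(G(\cdot\mid W)\,\|\,G).
$$
Both numbers are finite because $\Theta$ is compact. The log density of the posterior with respect to $G$, evaluated at $\theta'$, is
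$$
\langle v,\xi\rangle-\tfrac12\|v\|^2+\log\frac{dP_\theta}{dP_G}(W).
$$
Taking expectations gives
$$
J+x/2=\mathbb E\langle v,\xi\rangle+D_G(\theta).\tag{A.3}
$$

A distribution with mean $m$ has divergence at least $\|m\|^2/2$ from $N(0,I)$. Apply this to the conditional law of $\xi$ given a bounded random vector $a$. The Cauchy–Schwarz inequality then gives a bound of the type used by Russo and Zou (2016):
$$
\mathbb E\langle a,\xi\rangle\le\{2\,\mathbb E\|a\|^2\,I(a;\xi)\}^{1/2}.\tag{A.4}
$$

We split $v$ by passing $\theta'$ through the channel a second time. Let $W'=\theta'+\xi'$, with $\xi'\sim N(0,I)$ independent of everything else, and put $\tilde v=\mathbb E[v\mid W']$. Since $\theta'$ takes values in $\Theta$, inequality (2.2) with $Q=P_G$ gives $I(\theta';W')\le\Delta$. The variables $\xi,\theta',W'$ form a Markov chain, so
$$
I(\tilde v;\xi)\le\Delta,\qquad \mathbb E\|\tilde v\|^2\le x .
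$$
By (2.3) and the monotonicity of mmse, $\mathbb E\|v-\tilde v\|^2\le2\Delta$. The vector $v-\tilde v$ is a function of $(\theta',\xi')$, so
$$
I(v-\tilde v;\xi)\le I(\theta';\xi)\le J .
$$
Applying (A.4) to both parts, we obtain
$$
\mathbb E\langle v,\xi\rangle\le\sqrt{2\Delta x}+2\sqrt{\Delta J}\le (x/4+2\Delta)+(\Delta+J).
$$
Together with (A.3), this gives $x\le16\Delta$.

*Step 2: the variance is nearly maximal.* Let $F(\xi)=L_G(\theta+\xi)$. Its gradient is the posterior mean, so $\|\nabla F\|\le R$ and $\mathbb E\nabla F=\mathbb E\theta'$. By Bessel's inequality and Gaussian integration by parts,
$$
\operatorname{Var}F\ge\|\mathbb E\theta'\|^2\ge2\langle\mathbb E\theta',\theta\rangle-\|\theta\|^2=\mathbb E\|\theta'\|^2-x\ge R^2-18\Delta .
$$

*Step 3: normal approximation.* We use Stein's method in the form of Chatterjee (2009) and Nourdin and Peccati (2009). Let $\xi''$ be an independent copy of $\xi$, and put
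$$
\Gamma=\int_0^1\big\langle\nabla F(\xi),\nabla F(t\xi+\sqrt{1-t^2}\,\xi'')\big\rangle\,dt .
$$
The Gaussian covariance identity states that $\operatorname{Cov}(F,g(F))=\mathbb E[\Gamma g'(F)]$ for Lipschitz $C^1$ functions $g$. In particular $\mathbb E\Gamma=\operatorname{Var}F$. Since $\Gamma\le R^2$ pointwise, we get $\operatorname{Var}F\le R^2$ and
$$
\mathbb E|\Gamma-s^2|\le(R^2-\operatorname{Var}F)+(R^2-s^2)\le20\Delta .
$$
For $T=(F-\mathbb EF)/s$ and $|g'|\le1$, it follows that
$$
|\mathbb E[g'(T)-Tg(T)]|=|\mathbb E[g'(T)(1-\Gamma/s^2)]|\le20\Delta/s^2 .
$$
The bounded solution of $g'(t)-tg(t)=1\{t\le z\}-\Phi(z)$ satisfies $|g'|\le1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). Averaging these solutions over $z\in[z_0,z_0+\eta]$ gives a $C^1$ function with the same bound. Letting $\eta\downarrow0$ proves the lemma. ∎

**Proof of Theorem 3.1.** The minimizer $G^*$ exists by weak compactness and lower semicontinuity. We have $r>0$, because $P_G=P_0$ only for the point mass at $0$. Comparison with point masses gives $\|\theta\|\ge r$ on $\Theta$.

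Write $L=L_{G^*}$. Differentiate $\mathrm{KL}((1-t)P_{G^*}+tP_\theta\|P_0)$ at $t=0+$. This is justified because the log Bayes factors of all priors on $\Theta$ obey a common linear growth bound. Minimality gives
$$
\mathbb E_\theta L\ge r^2/2\qquad\text{for all }\theta\in\Theta.\tag{A.5}
$$
The $G^*$-average of the left side is $r^2/2$, so equality holds $G^*$-almost everywhere.

By (A.5), $D_{G^*}\le\Delta$ on $\Theta$. Thus Lemma A.1 applies with $R=\max_\Theta\|\theta\|$ and $s=r$. Put $\epsilon=20\Delta/r^2$. Averaging the lemma over $G^*$ shows that the law of $L$ under $P_{G^*}$ is within Kolmogorov distance $\epsilon$ of $N(r^2/2,r^2)$. By (A.2),
$$
|b_{G^*}(\alpha)-\Phi(r-z_\alpha)|\le\epsilon .
$$
Since $\beta^*\le b_{G^*}$, the upper bound follows.

Let $c$ be the critical value of $\varphi_{G^*}$. By the lemma and (A.5), every $\theta\in\Theta$ satisfies
$$
P_\theta(L>c)\ge\Phi\Big(\frac{r^2/2-c}{r}\Big)-\epsilon\ge b_{G^*}(\alpha)-2\epsilon\ge\Phi(r-z_\alpha)-3\epsilon .
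$$
The last assertion of the theorem follows from (2.1). ∎

**Proof of Theorem 3.2.** All implied constants depend only on $\beta$, and $\alpha$ is small in terms of $\beta$. The map $\lambda\mapsto\beta^*(\alpha,\sqrt\lambda\,U)$ is continuous, equals $\alpha$ at zero, and tends to one. It therefore equals $\beta$ at $\lambda^*$. Apply Theorem 3.1 to $\sqrt{\lambda^*}\,U$, for which $r^2=\lambda^*-2C$. We must show that $|r^2-\lambda_0|=O(C/\sqrt{\lambda_0})$.

Suppose first that $60C/r^2\le\frac12\min(\beta,1-\beta)$. Then $\Phi(r-z_\alpha)$ is within $60C/r^2$ of $\beta$ and is bounded away from $0$ and $1$. Applying $\Phi^{-1}$ gives
$$
|r-\sqrt{\lambda_0}|=O(C/r^2)=O(1).
$$
Hence $r\asymp\sqrt{\lambda_0}$, and multiplication by $r+\sqrt{\lambda_0}$ gives the claim.

Otherwise $\lambda^*=r^2+2C=O(C)$. By Markov's inequality, the test $1\{L>\ell\}$ has level $\alpha$. Its power is therefore at most $\beta$ at some $\theta$. By (A.5), the bound $\operatorname{Var}_\theta L\le\lambda^*$ and Chebyshev's inequality,
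$$
r^2/2-\ell\le\sqrt{\lambda^*/(1-\beta)} .
$$
Next take $c=\ell+\log(\beta/2)$ in (A.1). Since $b_{G^*}(\alpha)\ge\beta$, we get $P_{G^*}(L>c)\ge\beta/2$. Equality holds in (A.5) almost everywhere, so under $P_{G^*}$ the variable $L$ has mean $r^2/2$ and variance at most $\lambda^*$. Hence $c-r^2/2\le\sqrt{2\lambda^*/\beta}$. Using $\lambda_0=2\ell+O(\sqrt\ell)$ and $\lambda_0\le\lambda^*$, we conclude that
$$
|r^2-\lambda_0|=O(\sqrt{\lambda^*})=O(\lambda^*/\sqrt{\lambda_0})=O(C/\sqrt{\lambda_0}).
$$

For the final assertion, (2.3) gives $C_0\le C\le C_0\lambda^*/\lambda_0$. For small $\alpha$ it follows that $\lambda^*-\lambda_0\le3C_0\lambda^*/\lambda_0=o(\lambda^*)$. Thus $\lambda^*/\lambda_0\to1$ and $C=(1+o(1))C_0$. ∎

**Proof of Proposition 3.3.** Put $\eta=(\Delta+\Delta^2)/\lambda$. We may assume that $\eta\le1/4$. Define
$$
r^2=\lambda-2I(G),\qquad t_\theta=\frac{I(G)-D_G(\theta)}r,\qquad y_c=\frac{r^2/2-c}r .
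$$
Lemma A.1 with $R^2=\lambda$ and $s=r$ gives $P_\theta(L_G>c)=\Phi(y_c+t_\theta)+O(\eta)$. We have $\int t_\theta\,dG=0$ and $t_\theta^2=O(\eta)$. Taylor's formula therefore gives $P_G(L_G>c)=\Phi(y_c)+O(\eta)$, uniformly in $c$. By (A.2), the critical value satisfies
$$
\Phi(y_c)=\Phi(r-z_\alpha)+O(\eta).
$$
The square roots of the densities of $N(t,1)$ and $N(0,1)$ have $L^2$-distance at most $|t|/2$. Hence $N(t,1)(S)\le2N(0,1)(S)+t^2/2$ for every interval $S$. Applying this to the interval between $y_c$ and $r-z_\alpha$, with $t=-t_\theta$, gives
$$
\Phi(y_c+t_\theta)=\Phi(r-z_\alpha+t_\theta)+O(\eta).
$$
Finally, $r+t_\theta=\sqrt\lambda-D_G(\theta)/\sqrt\lambda+O(\Delta^2\lambda^{-3/2})$, and $\Delta^2\lambda^{-3/2}\le\eta^{3/2}$. ∎

**Proof of Proposition 4.1.** Let $G_U$ and $G_S$ be uniform on $\sqrt\lambda\,U$ and on the whole sphere of radius $\sqrt\lambda$. Since $G_U\le G_S/\tau$,
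$$
L_{G_U}\le L_{G_S}+\log(1/\tau).\tag{A.6}
$$
The statistic $L_{G_S}$ is an increasing function of $\|W\|$, and $\|W\|$ has the same law under both mixtures. Insert (A.6) into (A.1) and substitute $c'=c+\log\tau$. This gives
$$
\beta^*\le b_{G_U}(\alpha)\le b_{G_S}(\alpha/\tau)=B(\alpha/\tau,\lambda).\qquad∎
$$

**Proof of Theorem 4.2.** ANOVA rejects when $\|W\|>t$, where $t=\sqrt{2\ell}$. Condition on the coordinate $\zeta$ of $W$ orthogonal to $\theta$, and use $\sqrt{t^2-\zeta^2}=t-\zeta^2/(2t)+O(\zeta^4/t^3)$ on $|\zeta|\le t/2$. For bounded $\sqrt\lambda-t$, this gives
$$
B(\alpha,\lambda)=\Phi\big(\sqrt\lambda-t+1/(2t)\big)+O(t^{-2}).
$$
Since $z_\alpha=t-\log(2\pi t^2)/(2t)+o(1/t)$, we obtain
$$
\lambda_A=\lambda_0+\log(2\pi\lambda_0/e)+o(1).\tag{A.7}
$$
The same expansion gives, uniformly for bounded $g$ and $x$,
$$
B(\alpha e^g,\lambda_A+x)=\beta+\Phi'(\Phi^{-1}(\beta))\,\frac{x+2g}{2t}+O(t^{-2}).\tag{A.8}
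$$
Moreover, for $\|\theta\|^2=\lambda\sim t^2$,
$$
P_\theta\{\angle(W,\theta)>\delta\}\le P\{\|\xi\|\ge\sqrt\lambda\sin\delta\}=e^{-\lambda\sin^2\delta/2}=o(1/t).\tag{A.9}
$$

(a) Proposition 4.1 and (A.8) give $\lambda^*\ge\lambda_A-2\log(\pi/\omega)-o(1)$. By (A.9), the power of the sector test on $\sqrt\lambda\,U$ is at least $B(\alpha',\lambda)-o(1/t)$. Since $\alpha'/\alpha\to\pi/\omega$, (A.8) gives the matching upper bound. The second expression for $\lambda^*$ follows from (A.7).

(b) Let $\vartheta$ be the polar angle of $W$. A quadratic test of size $\alpha$ rejects when
$$
\|W\|^2\{1-\eta\sin^2(\vartheta-\vartheta_0)\}>c,
$$
for some $\eta\in[0,1]$ and some axis $\vartheta_0$. Comparison with $\eta=0$ and $\eta=1$ shows that $c\sim2\ell$. Equivalently, the test rejects when the ANOVA p-value is below $\alpha\psi(\vartheta)$, where
$$
\psi(\vartheta)=\alpha^{-1}\exp\Big(-\frac{c}{2\{1-\eta\sin^2(\vartheta-\vartheta_0)\}}\Big).
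$$
The size condition says that $\psi$ has mean one on the circle.

Take any sequence of such tests with $\alpha\to0$. Pass to a subsequence along which $\vartheta_0$ converges and $c\eta/4\to k\in[0,\infty]$. By (a), $\lambda(\varphi)\ge\lambda_A-O(1)$.

If $k<\infty$, then $\psi(\vartheta)\to e^{k\cos2(\vartheta-\vartheta_0)}/I_0(k)$ uniformly. By (A.8) and (A.9),
$$
\lambda(\varphi)=\lambda_A-2\min_{\vartheta\in U}\{k\cos2(\vartheta-\vartheta_0)-\log I_0(k)\}+o(1).
$$
The minimum of $\cos2(\vartheta-\vartheta_0)$ over an arc of length $\omega$ is at most $\cos\omega$, with equality when $\vartheta_0$ is its midpoint. Every finite $k$ is obtained by taking $\eta=2k/\ell$.

If $k=\infty$, choose $u\in U$ off the limiting axis. There are neighbourhoods $N$ of $u$ and $N_0$ of that axis such that $\sin^2(\vartheta-\vartheta_0)$ is eventually larger on $N$ than on $N_0$ by a fixed $\epsilon>0$. Then
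$$
\sup_N\psi\le e^{-c\eta\epsilon/2}\inf_{N_0}\psi\to0,
$$
because $\psi$ has mean one. By (A.8) and (A.9), $\lambda(\varphi)-\lambda_A\to\infty$. The two cases together prove (b).

(c) Under the null hypothesis, $W^tAW$ lies between $a\chi^2_1$ and $a\chi_2^2$, so its critical value is $(2+o(1))a\ell$. Under $\sqrt\lambda\,u$, the statistic $(W^tAW)^{1/2}$ differs from $(\lambda\,u^tAu)^{1/2}$ by at most $\sqrt a\,\|\xi\|$. Since $\lambda^*\sim2\ell$, the limit follows. It equals one only if every $u\in U$ is a leading eigenvector, that is, only if $A=aI$. ∎

**Proof of Theorem 4.3.** Replacing $\alpha$ by $\alpha e^{-x/2}$ adds $x+o(1)$ to $\lambda_0$ and to $\lambda_{\rm add}$. By Theorem 4.2(a), it does the same to $\lambda^*$. Sufficiency therefore follows from the union bound.

For necessity, let $\Theta$ be the union of the two alternative sets. Its squared norms are $\lambda_0+O(\log\lambda_0)$. By (2.2) with $Q=N(0,\lambda_0I)$, its capacity is $O(\log\lambda_0)$. Hence (2.1) gives $\Delta=O(\log\lambda_0)$. Since $\beta^*(\alpha,\Theta)\ge\beta$, Theorem 3.1 yields
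$$
2\,\mathrm{KL}(P_G\|P_0)\ge r^2\ge\lambda_0-o(1)\quad\text{for every prior }G\text{ on }\Theta.\tag{A.10}
$$

Let $G_1$ be uniform on the two additive alternatives, and let $G_2$ be uniform on the arcs. We have $I(G_1)\to\log2$ and $\lambda_{\rm add}=\lambda_0+2\log2+o(1)$. Thus
$$
2\,\mathrm{KL}(P_{G_1}\|P_0)=\lambda_0+x+o(1).
$$
For the full circle, symmetry shows that ANOVA is maximin and that the uniform prior $G_S$ achieves capacity. By Theorem 3.2 and (2.3), $2I(G_S)=\lambda_A-\lambda_0+o(1)$ whenever the squared radius is $\lambda_A+O(1)$. Combining this with (2.1), (A.6) and Theorem 4.2(a) gives
$$
2\,\mathrm{KL}(P_{G_2}\|P_0)\le\lambda_0+y+o(1).
$$

Now let $G=q_1G_1+q_2G_2$, with $(q_1,q_2)$ proportional to $(e^{-x/2},e^{-y/2})$. Then $\mathrm{KL}(P_G\|P_0)$ equals $\sum_iq_i\mathrm{KL}(P_{G_i}\|P_0)$ minus the mutual information between $W$ and the label $i$. The event that $W$ is within angle $\delta$ of $\pm u_0$ has probability tending to one under $P_{G_1}$ and to zero under $P_{G_2}$. This mutual information therefore tends to $-\sum_iq_i\log q_i$, and
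$$
2\,\mathrm{KL}(P_G\|P_0)\le\lambda_0-2\log(e^{-x/2}+e^{-y/2})+o(1).
$$
Comparison with (A.10) completes the proof. ∎

**Proof of Theorem 5.1.** *Step 1: reduction.* Double centering turns the distance matrix of $d_w$ into $-2n\sum_jw_je_je_j^t$. Hence $n\widehat{\mathcal V}^2=2\sum_jw_j\langle e_j,Y\rangle^2$, as claimed in Section 5.

Since $U=-U$, symmetrizing a test cannot lower its minimal power. For known $\sigma$, the symmetrized likelihood ratio is $e^{-\|\theta\|^2/2}\cosh\langle\theta,W\rangle$. For unknown $\sigma$, the likelihood ratio of the maximal invariant is
$$
e^{-\|\theta\|^2/2}\,\mathbb E_S\cosh(S\langle\theta,W\rangle),\qquad S^2\sim\chi^2_{n-1}/(n-1).
$$
In both cases we may work with even tests of $W$. We may also assume size exactly $\alpha$, since otherwise the criterion equals $-\infty$. For such tests, uniformly in $u$,
$$
\mathbb E_{\sqrt\lambda u}\varphi=\alpha+\tfrac\lambda2\big(\mathbb E_0[\varphi\langle u,W\rangle^2]-\alpha\big)+O(\lambda^2).\tag{A.11}
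$$

The null density of $W$ at $y$ is proportional to $g'(-\|y\|^2)$. Here $g(t)=e^{t/2}$ for known $\sigma$, and $g(t)=(n-1+t)_+^{(n-d-1)/2}$ for unknown $\sigma$. In the second case, $n\ge3d$ makes the exponent larger than $d-1$. So in both cases $g$ has continuous nonnegative derivatives up to order $d-1$.

*Step 2: a correlation inequality.* Put $Z_j=\langle e_j,W\rangle$ and $x_j=\log\{F_j/(1-F_j)\}$. A direct calculation gives
$$
r_{ij}:=\langle e_i,e_j\rangle=e^{-|x_i-x_j|/2}.
$$
We claim that, for all $w$, $i$ and $j$,
$$
\mathbb E_0[\varphi_wZ_iZ_j]\ge r_{ij}\,\mathbb E_0[\varphi_wZ_j^2].\tag{A.12}
$$
By dominated convergence, it suffices to prove this with $\varphi_w$ replaced by $\chi(Q_w)$, where $\chi$ is smooth, bounded and nondecreasing, with bounded derivative.

Let $v=e_i-r_{ij}e_j$. Then $\langle v,e_j\rangle=0$. By the triangle inequality, $\langle v,e_l\rangle=r_{il}-r_{ij}r_{jl}\ge0$ for every $l$. Write $z_l=\langle e_l,y\rangle$. Integration by parts in direction $v$ gives
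$$
\int\chi(Q_w)\,z_j\langle v,y\rangle\,g'(-\|y\|^2)\,dy=\sum_lw_l\langle v,e_l\rangle\int\chi'(Q_w)\,z_jz_l\,g(-\|y\|^2)\,dy .
$$
It remains to show that each integral on the right is nonnegative. This is a version of the inequality of Griffiths (1967), which we verify directly.

The matrix $(r_{ij})$ is the correlation matrix of a Gaussian Markov chain. In the coordinates $z$, therefore,
$$
\|y\|^2=z_1^2+\sum_{k<d}\frac{(z_{k+1}-r_{k,k+1}z_k)^2}{1-r_{k,k+1}^2}.
$$
Fix $|z_1|,\dots,|z_d|$, which fixes $Q_w$. Parametrize the signs by the sign of $z_1$ and by $\tau_k=\operatorname{sign}(z_kz_{k+1})$. Then $-\|y\|^2=a+\sum_kJ_k\tau_k$, where $a$ and the numbers $J_k\ge0$ do not depend on the signs.

The sign of $z_jz_l$ is the product of the $m=|j-l|\le d-1$ variables $\tau_k$ between $j$ and $l$. Multiply this product by $g(a+\sum_kJ_k\tau_k)$ and sum over those $m$ variables. The result is an $m$-fold difference of $g$, which equals an integral of $g^{(m)}$ over a box with sides $[-J_k,J_k]$. It is therefore nonnegative. This proves (A.12).

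*Step 3: the saddle point.* Every $u\in U$ has the form $\pm\sum_ja_je_j$ with all $a_j\ge0$ and $\sum_{i,j}a_ia_jr_{ij}=1$. By (A.12),
$$
\mathbb E_0[\varphi_w\langle u,W\rangle^2]\ge\min_j\mathbb E_0[\varphi_wZ_j^2].
$$
With (A.11), this proves (a).

The vectors $(\mathbb E_0[\varphi Z_j^2])_{j\le d}$, taken over tests of size $\alpha$, form a compact convex set. By the Neyman–Pearson lemma, $\varphi_w$ is the almost everywhere unique maximizer of $\mathbb E_0[\varphi Q_w]$. In particular, $w\mapsto\mathbb E_0[\varphi_wQ_w]$ is convex. The minimax theorem gives
$$
\max_\varphi\min_j\mathbb E_0[\varphi Z_j^2]=\min_w\mathbb E_0[\varphi_wQ_w].
$$
Any test attaining the left side maximizes $\mathbb E_0[\varphi Q_{w^*}]$, and hence equals $\varphi_{w^*}$. For every test, the minimal slope over $U$ is at most the minimal slope over the threshold models. For $\varphi_{w^*}$ the two agree, by (a).

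Thus $\varphi_{w^*}$ is the unique locally maximin even test of $W$. It takes only the values $0$ and $1$, so any test that reduces to it by conditioning and symmetrization equals it almost everywhere. This proves (b).

For $d=2$, the reflection exchanging $e_1$ and $e_2$ preserves the null law. The convex function in (b) is then symmetric, so it is minimized at $(\frac12,\frac12)$. Since $F_1=p_0$ and $F_2=1-p_2$, part (c) follows. ∎

**Proof of Proposition 6.1.** Let $V\sim\chi^2_\nu$ be the residual sum of squares divided by $\sigma^2$. It is independent of $W$, and the p-value of the $F$-test is $(1+\|W\|^2/V)^{-\nu/2}$. Under the null hypothesis, this p-value is uniform and independent of the direction of $W$. This gives the size.

At level $\alpha'$, the $F$-test rejects when $\|W\|^2>T$, where $T=V\{(\alpha')^{-2/\nu}-1\}$. If $\nu/\ell^2\to\infty$, then
$$
\mathbb E|T-2\log(1/\alpha')|=O(\ell/\sqrt\nu+\ell^2/\nu)=o(1).
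$$
The density of $\|W\|^2$ at $x$ is $\frac12e^{-(x+\lambda)/2}I_0(\sqrt{\lambda x})$, which is $O(\lambda^{-1/2})$ uniformly in $x$. For $\lambda\sim2\ell$, the power of the $F$-test is therefore $B(\alpha',\lambda)+o(\ell^{-1/2})$. The proof of Theorem 4.2(a) now applies without change. ∎
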